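# A short proof that expected *F* measure maximizers are weighted maximum likelihood estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** Dimitroff, Georgiev, Toloşi and Popov showed that a maximizer of the expected $F_\beta$ measure of a maximum entropy classifier is a weighted maximum likelihood estimator. We prove this theorem, together with its explicit weights, by clearing one denominator and applying $\log t\le t-1$. The proof needs no Pareto optimality, no gradients and no concavity in the parameters. It therefore holds for any model with positive class probabilities, over any parameter set.

## 1 Introduction and related work

The $F$ measure combines the precision $P$ and the recall $R$ of a binary classifier into one score,

$$F_\beta=\big(\beta/P+(1-\beta)/R\big)^{-1},\qquad \beta\in[0,1].$$

Probabilistic classifiers are often judged by this score but trained by maximum likelihood. The main theorem of Dimitroff et al. (2015, Proposition 1) connects the two: with suitable weights on the training examples, maximum likelihood returns the maximizer of the expected $F_\beta$ measure. Their Proposition 2 identifies such weights. We obtain both statements from one chain of inequalities.

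Sections 2 and 3 fix the notation, and Sect. 4 contains the whole proof of the main theorem. Sections 5 and 6 draw consequences for the weights and for training. Section 7 compares the proof with the earlier ones, and Sect. 8 concludes.

**Related work** Jansche (2005) trained logistic regression by maximizing the expected $F$ measure directly. The link with weighted likelihood is due to Dimitroff et al. (2013, 2015). Their journal paper gives two arguments. One uses multi-criteria optimization and a scalarization theorem (Geoffrion 1968). The other matches the gradients of the two objectives, and it is the simplest earlier proof we know.

Replacing a ratio by its numerator minus the optimal value times its denominator is the method of Dinkelbach (1967). Puthiya Parambath et al. (2014) used this linearization to reduce $F$ measure maximization to cost-sensitive classification. Narasimhan et al. (2015) based an alternating algorithm on it. The reduced objective is linear in the error rates and is not a likelihood.

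Bounding a probability from below by an affine function of its logarithm is familiar from the EM algorithm and its use in reinforcement learning (Dayan and Hinton 1997). The exact bound we use is Lemma 1 of Le Roux (2017), who applies it to the expected classification error and also discusses asymmetric costs.

Thus both devices are known, and the weights are those of Dimitroff et al. Our contribution is the observation that the two devices together prove the entire theorem. We have not seen this proof elsewhere. No result from the cited works is assumed below.

## 2 The model

Let $(x_i,y_i)$, $i=1,\dots,m$, be training examples with classes $y_i\in\{u,\bar u\}$. Let $m_u$ and $m_{\bar u}$ be the class sizes, with $m_u\ge1$ so that recall is defined. For each parameter $\lambda$ in a set $\Lambda$, the model gives the observed class of example $i$ a probability

$$p_i(\lambda)=p(y_i\mid x_i,\lambda)\in(0,1).$$

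The maximum entropy model is the case $\Lambda=\mathbb R^N$ and $p(y\mid x,\lambda)\propto\exp(\lambda\cdot f(x,y))$. Unless we say otherwise, $\Lambda$ and the functions $p_i$ are arbitrary.

For $w\in\mathbb R^m$, the weighted log-likelihood is

$$l^W(\lambda:w)=\sum_{i=1}^m w_i\log p_i(\lambda).\tag{1}$$

## 3 The expected *F* measure

If predictions are drawn from the model, the expected numbers of true and false positives are

$$\tilde A(\lambda)=\sum_{i:\,y_i=u}p_i(\lambda),\qquad \tilde C(\lambda)=\sum_{i:\,y_i=\bar u}\big(1-p_i(\lambda)\big).$$

The expected $F_\beta$ measure is defined by substituting $P=\tilde A/(\tilde A+\tilde C)$ and $R=\tilde A/m_u$ into $F_\beta$. That is,

$$\tilde F_\beta=\frac{\tilde A}{M},\qquad M=\beta(\tilde A+\tilde C)+(1-\beta)m_u.\tag{2}$$

Since $0<\tilde A\le M$, we have $0<\tilde F_\beta\le1$.

## 4 Expected *F* measure maximizers as weighted likelihood maximizers

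**Proposition 1** *Let $\beta\in[0,1]$, let $\hat\lambda$ maximize $\tilde F_\beta$ over $\Lambda$, and put $\hat F=\tilde F_\beta(\hat\lambda)$. Define nonnegative weights by*

$$w_i=c_i\,p_i(\hat\lambda),\qquad c_i=\begin{cases}1-\beta\hat F&\text{if }y_i=u,\\ \beta\hat F&\text{if }y_i=\bar u.\end{cases}\tag{3}$$

*Then $\hat\lambda$ maximizes $l^W(\cdot:w)$, and every maximizer of $l^W(\cdot:w)$ maximizes $\tilde F_\beta$. In particular, if $\hat\lambda$ is the only maximizer of $\tilde F_\beta$, then the weighted maximum likelihood estimator is unique and equals $\hat\lambda$.*

*Idea of the proof.* Once the denominator is cleared, the change in $\tilde F_\beta$ is a nonnegative combination of the changes in the $p_i$. The inequality $\log t\le t-1$ compares these with the changes in the $\log p_i$.

*Proof* By (2), for every $\lambda\in\Lambda$,

$$M(\lambda)\big(\tilde F_\beta(\lambda)-\hat F\big)=\tilde A(\lambda)-\hat FM(\lambda)=\sum_i c_i\,p_i(\lambda)-K,\tag{4}$$

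where $K=\hat F\,(\beta m_{\bar u}+(1-\beta)m_u)$ does not depend on $\lambda$. The left side vanishes at $\hat\lambda$, so $K=\sum_i c_i\,p_i(\hat\lambda)$. Using $\log t\le t-1$ and $c_i\ge0$, we get

$$\begin{aligned}
l^W(\lambda:w)-l^W(\hat\lambda:w)&=\sum_i c_i\,p_i(\hat\lambda)\log\frac{p_i(\lambda)}{p_i(\hat\lambda)}\\
&\le\sum_i c_i\big(p_i(\lambda)-p_i(\hat\lambda)\big)\\
&=M(\lambda)\big(\tilde F_\beta(\lambda)-\hat F\big)\;\le\;0.
\end{aligned}\tag{5}$$

Hence $\hat\lambda$ maximizes $l^W(\cdot:w)$. If $\lambda$ does too, then equality holds throughout (5), so $\tilde F_\beta(\lambda)=\hat F$. □

## 5 The weights

For $\beta>0$ we may divide (3) by $\beta\hat F$ without changing the maximizers of $l^W$. This gives exactly the weights in Proposition 2 of Dimitroff et al. (2015):

$$w(\beta)_i=\begin{cases}\dfrac{1-\beta\hat F}{\beta\hat F}\,p_i(\hat\lambda)&\text{if }y_i=u,\\[2mm] p_i(\hat\lambda)&\text{if }y_i=\bar u.\end{cases}\tag{6}$$

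If both classes occur, then $\tilde C>0$, so $\hat F<1$ and every $c_i$ is positive. Since $\log t=t-1$ only at $t=1$, equality in (5) then forces $p_i(\lambda)=p_i(\hat\lambda)$ for all $i$. The converse is immediate, and we have proved the following.

**Proposition 2** *Suppose that $\beta>0$ and both classes occur. For each maximizer $\hat\lambda$ of $\tilde F_\beta$, the weights (6) are strictly positive and*

$$\operatorname{argmax}_\lambda\, l^W(\lambda:w(\beta))=\{\lambda\in\Lambda:\ p_i(\lambda)=p_i(\hat\lambda)\text{ for all }i\}.$$

So whenever the training probabilities determine the parameter, the weighted estimator equals $\hat\lambda$, even if $\tilde F_\beta$ has other maximizers. No weights can do better, because (1) depends on $\lambda$ only through these probabilities.

At $\beta=0$, the weights (3) vanish on the class $\bar u$. The original statement, which asks for $w\in\mathbb R^m$, allows this. Remark 1 below supplies strictly positive weights in that case too, under the original assumptions.

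## 6 A consequence for the algorithm

The instance-wise algorithm of Dimitroff et al. (2015) evaluates (6) at the current parameter and then takes a gradient step on the weighted likelihood. They show that one sufficiently small step improves $\tilde F_\beta$, and they leave the use of several steps per reweighting for further study.

Only the final "$\le0$" in (5) uses the optimality of $\hat\lambda$. The rest of the chain holds with any $\mu\in\Lambda$ in its place. Since $0<M\le m$, this gives the following.

**Corollary 1** *Let $w^\mu$ be the weights (3) formed with $\mu$ and $\tilde F_\beta(\mu)$ in place of $\hat\lambda$ and $\hat F$. If $l^W(\lambda:w^\mu)-l^W(\mu:w^\mu)=\delta\ge0$, then*

$$\tilde F_\beta(\lambda)\ge\tilde F_\beta(\mu)+\delta/m.$$

Any update that raises the current weighted likelihood therefore raises $\tilde F_\beta$, whatever the number or size of its steps. We do not claim convergence to a global maximum.

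## 7 Limits and merits of the proof

The table lists what each argument uses beyond formula (2). The first two columns refer to Dimitroff et al. (2015).

| | Pareto argument (their Sect. 4) | Gradient argument (their Sect. 5) | Present proof |
|---|---|---|---|
| Use of optimality | Pareto optimality in three successive problems | Stationarity, with the chain rule for both objectives | $\tilde F_\beta\le\hat F$ |
| Passage to the likelihood | Concavity in $\lambda$ and a scalarization theorem | Concavity in $\lambda$, to make a stationary point a global maximum | $\log t\le t-1$ |
| Weights | Not explicit | From partial derivatives of $\tilde F_\beta$ | From the coefficients in (4) |
| Uniqueness | Separate argument | Separate argument | Equality in (5) |

Two remarks on the maximum entropy model clarify the scope of the theorem. Neither is used in the proofs above. Write $\sigma(s)=1/(1+e^{-s})$.

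**Remark 1 (positive weights for every $\beta$)** Let $\Lambda=\mathbb R^N$ and assume, as Dimitroff et al. do throughout, that the unweighted likelihood has a maximizer $\lambda_0$. Then *every* $\mu\in\mathbb R^N$ maximizes a likelihood with strictly positive weights.

To see this, write $p_i(\lambda)=\sigma(\lambda\cdot d_i)$, where $d_i$ is $f(x_i,y_i)$ minus the feature vector of $x_i$ with the other class. Stationarity at $\lambda_0$ says that $\sum_i(1-p_i(\lambda_0))\,d_i=0$. Put

$$w_i=\frac{1-p_i(\lambda_0)}{1-p_i(\mu)}>0.$$

The function $\log\sigma$ is strictly concave with derivative $1-\sigma$, so

$$l^W(\lambda:w)-l^W(\mu:w)\le\sum_i w_i\,(1-p_i(\mu))\,d_i\cdot(\lambda-\mu)=0,$$

with equality exactly when $p_i(\lambda)=p_i(\mu)$ for all $i$.

Taking $\mu=\hat\lambda$ gives positive weights in the cases that Proposition 2 omits. The remark also shows that the part of the theorem specific to the $F$ measure is the form (3) of the weights.

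**Remark 2 (existence of the maximizer)** Like the original theorem, Proposition 1 assumes that $\tilde F_\beta$ attains its supremum $F^*$. This fails when $\Lambda=\mathbb R^N$, $\beta<1$ and the model has an intercept.

Indeed, $G=\tilde A-F^*M$ is an affine function of the probabilities $p(u\mid x_i,\lambda)$, and $G\le0$ throughout the model. Fix $\lambda$ and write these probabilities as $\sigma(s_i)$. For $t\notin\{s_1,\dots,s_m\}$, the model contains the probabilities $\sigma(k(s_i-t))$, which tend to $\mathbf 1\{s_i>t\}$ as $k\to\infty$. The value $G_t$ of $G$ at this limit is therefore at most $0$. For $t>\max_i s_i$ it equals $-F^*(1-\beta)m_u<0$. Since $\sigma(s_i)=\int\mathbf 1\{s_i>t\}\,\sigma'(t)\,dt$, we obtain

$$G(\lambda)=\int G_t\,\sigma'(t)\,dt<0,$$

that is, $\tilde F_\beta(\lambda)<F^*$. A related link between soft scores and thresholded classifiers, for unrestricted predictors, is studied by Nordström et al. (2023).

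Restricting $\lambda$ to a closed ball restores existence. The gradient need not vanish at such a constrained maximizer, but Proposition 1 applies unchanged, with both objectives maximized over the ball.

## 8 Conclusions and future work

The theorem of Dimitroff et al., its explicit weights and the monotonicity of reweighted training all follow from the chain (5). The chain does not say when reweighting approaches the global optimum. Finding conditions on the data that guarantee this is a natural next question.
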